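\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\herdisc}{herdisc}

\title{Adversarial Resilience and Robust Capacity for the Binary Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the binary perceptron on a random $m\times n$ sign matrix that an adversary may inspect and alter.

We prove that the symmetric perceptron is resilient all the way up to its capacity. At every smaller density, with probability $1-e^{-cn^2}$, the instance keeps exponentially many solutions however a small constant fraction of its entries is changed. It follows that (i) the probability of unsatisfiability decays at the optimal speed $n^2$; (ii) satisfiability up to capacity holds for every distribution of sign matrices with nearly full entropy, without any independence; (iii) it holds when the constraints are chosen adversarially from an exponentially large random pool. We also obtain the sharp constant for the hereditary discrepancy of a random matrix.

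The asymmetric perceptron has a new threshold, given by an explicit formula, above which $O(n^{3/2})$ changes remove all solutions. This threshold vanishes at margin zero. For negative margins of small or large magnitude, we prove that it is the exact threshold for resilience.

The proof rests on a deterministic criterion, obtained from convex duality and Spencer's theorem, under which solutions survive all small perturbations at once.
\end{abstract}

\section{Introduction}

The binary perceptron problem asks whether one neuron with weights in $\{\pm1\}$ can store a given list of patterns. Krauth and M\'ezard \cite{KM89} predicted its capacity on random patterns. For Gaussian patterns at margin zero, their prediction has been confirmed through \cite{DS19,Hua24,Shm26}. Aubin, Perkins and Zdeborov\'a \cite{APZ19} introduced a symmetric variant, which is also the average case of Spencer's discrepancy problem \cite{Spe85}.

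For a real $m\times n$ matrix $A$ and a closed interval $I$, put
\[
S(A,I):=\Big\{x\in\{\pm1\}^n:\ \frac{(Ax)_j}{\sn}\in I\ \text{ for } j=1,\dots,m\Big\},\qquad Z(A,I):=|S(A,I)|.
\]
Given $\kappa>0$, the interval $[-\kappa,\kappa]$ defines the symmetric binary perceptron (SBP). The interval $[-\kappa,\infty)$ defines the asymmetric binary perceptron (ABP) at margin $-\kappa$. We write $Z(A)$ and $\tilde Z(A)$ for the two counts. Throughout, $m=\lfloor\alpha n\rfloor$, and $G$ is uniformly distributed on $\{\pm1\}^{m\times n}$.

Abbe, Li and Sly \cite{ALS21} and Perkins and Xu \cite{PX21} proved that the SBP is satisfiable with high probability up to the density $\alpha_c(\kappa)$ given by the first moment. The critical window \cite{Alt23,SS23}, the fluctuations of the free energy \cite{ALS21,DGHL26} and the isolation of typical solutions \cite{ALS21,PX21,GL26} have also been analyzed. These results concern typical matrices with independent entries, and they leave four basic questions.

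\begin{itemize}
\item {\bf The probability of failure.} How rare are unsatisfiable instances below capacity? Altschuler \cite{Alt23} singled out this tail as the one that matters for discrepancy theory. The arguments of \cite{Tal99,PX21,NS23,Alt23} expose one row at a time and give at best an exponential bound in $n$. The matrix, however, consists of order $n^2$ random bits.

\item {\bf The role of independence.} Moment computations use the exact law of the matrix. One would like a condition that guarantees the same capacity and allows arbitrary dependence between the patterns.

\item {\bf Adversarial perturbations.} Any given solution can be destroyed by flipping $O(\sn)$ entries of one row, and a typical solution has no other solution nearby. This suggests that satisfiability close to capacity is fragile. In the language of \cite{SV08}, the question is to find its resilience.

\item {\bf The role of symmetry.} The SBP is usually studied as a tractable substitute for the ABP. It is therefore useful to know where the two models differ, and whether the first moment computes anything exactly in the ABP.
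\end{itemize}

{\bf Our contribution.} We show that for every $\alpha<\alpha_c(\kappa)$, an adversary must change a positive fraction of all entries to make the SBP unsatisfiable, and that
\[
\bP(Z(G)=0)\le e^{-cn^2}.
\]
For example, all but $2^{(1-c)n^2}$ of the $n\times n$ sign matrices have discrepancy at most $0.675\sn$, whereas a Hadamard matrix has discrepancy at least $\sn$. For the ABP we find a second threshold, given by a first moment over the solutions of average margin zero. The upper bound on this threshold is proved at every margin. The matching lower bound needs a one-variable inequality, which we prove for small and for large $\kappa$. We have not proved that inequality in the remaining compact range. The results for the SBP hold for all $\kappa$.

The closest precedent is in spin glasses. Huang and Sellke \cite{HS23} obtained lower tails of speed $n^2$ for spherical ground state energies. They used Subag's observation \cite{Sub18} that many nearly orthogonal optimizers improve concentration, and that idea is our starting point. Their objective is a Lipschitz function of Gaussian variables. Here the constraints are hard, every one of them must be satisfied, and linearly many may be chosen by the adversary. Lemma \ref{l:proj} is the step that deals with this. From \cite{ALS21} we use the inequality for the second moment function, recalled in Section \ref{ss:special}.

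\section{Main Results}

\subsection{Main Theorems}

Let $N$ be standard normal, with density $\varphi$ and upper tail $\bPhi$. Set
\[
P_\kappa=\bP(|N|\le\kappa),\qquad \alpha_c(\kappa)=-\frac{\log2}{\log P_\kappa}.
\]
For two $m\times n$ matrices, let $\rho(A,B)$ be the infimum of all $\varepsilon>0$ for which
\[
A-B=L+R,\qquad \operatorname{rank}L\le\varepsilon n,\qquad \|R\|_{\op}\le\varepsilon\sn .
\]
The function $\rho$ satisfies the triangle inequality. At most $\|A-B\|_F^2/(\varepsilon^2n)$ singular values of $A-B$ exceed $\varepsilon\sn$, so
\begin{equation}\label{eq:rho}
\rho(A,B)^3\le \|A-B\|_F^2/n^2 .
\end{equation}

\begin{thm}\label{t:sym}
Let $\kappa>0$, $0<\alpha<\alpha_c(\kappa)$ and $\delta>0$. There are $\varepsilon,c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn^2}$. Every $A\in[-1,1]^{m\times n}$ with $\rho(A,G)\le\varepsilon$ satisfies
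\[
Z(A)\ge e^{-\delta n}\,\E Z(G).
\]
\end{thm}

By \eqref{eq:rho}, this covers every sign matrix that differs from $G$ in at most $\varepsilon^3n^2/4$ entries. The changes may depend on $G$ and may fill entire rows or columns. Some bound on the entries of $A$ is necessary, since the single row $(2\kappa\sn,0,\dots,0)$ has no solution.

For the ABP, define
\[
D_\kappa=-\log\min_{\theta\in\R}\ e^{\theta^2/2}\,\bPhi(\theta-\kappa),\qquad \tilde\alpha(\kappa)=\frac{\log 2}{D_\kappa}.
\]

\begin{thm}\label{t:asym}
There are constants $0<\kappa_0<\kappa_1$ such that the following hold for all $\kappa,\alpha,\delta>0$.
\begin{enumerate}
\item[(a)] With probability tending to one, some sign matrix $A$ differs from $G$ in $O(n^{3/2})$ entries and has $\tilde Z(A)\le \exp\big(n(\log2-\alpha D_\kappa+\delta)\big)$.
\item[(b)] Suppose that $\kappa\notin[\kappa_0,\kappa_1]$ and $\alpha<\tilde\alpha(\kappa)$. There are $\varepsilon,c>0$ such that, for large $n$ and with probability at least $1-e^{-cn^2}$, every $A\in[-1,1]^{m\times n}$ with $\rho(A,G)\le\varepsilon$ has $\tilde Z(A)\ge \exp\big(n(\log2-\alpha D_\kappa-\delta)\big)$.
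\end{enumerate}
\end{thm}

Define the \emph{robust capacity} as the supremum of the densities at which, for some $\varepsilon>0$ and with high probability, satisfiability survives any $\varepsilon n^2$ flips. For the SBP it equals the capacity. For the ABP it always lies between $\alpha_c(\kappa)$ and $\tilde\alpha(\kappa)$, and it equals $\tilde\alpha(\kappa)$ when $\kappa\notin[\kappa_0,\kappa_1]$.

We will see that $\tilde\alpha(\kappa)\sim\log2/\log(1/\kappa)$ as $\kappa\to0$. The ordinary capacity stays bounded away from zero \cite{KR98}, so the two thresholds are different. At margin zero and any positive density, $O(n^{3/2})$ flips remove all solutions, and even all solutions of some fixed negative margin.

\subsection{Consequences}

The first three statements concern the SBP with $0<\alpha<\alpha_c(\kappa)$ and $n$ large.

\begin{thm}[Probability of failure]\label{t:fail}
There is $c>0$ with $\bP(Z(G)=0)\le e^{-cn^2}$. If $\kappa<1$ and $\alpha>\kappa^2$, then $\bP(Z(G)=0)=e^{-\Theta(n^2)}$.
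\end{thm}

\begin{thm}[Dependent patterns]\label{t:entropy}
For each $\delta>0$ there is $c>0$ such that every random sign matrix $A$ of Shannon entropy at least $mn\log2-\Delta$ satisfies
\[
\bP\big(Z(A)<e^{-\delta n}\,\E Z(G)\big)\le\frac{\Delta+\log2}{cn^2}.
\]
\end{thm}

Thus $1-o(1)$ bits of entropy per entry are enough. No converse holds above $\alpha_c(\kappa)$, because the planted model has $\Delta=O(n)$.

\begin{thm}[Adversarial selection]\label{t:pool}
There is $c>0$ such that, given $\lfloor e^{cn}\rfloor$ independent uniform patterns, with probability at least $1-e^{-cn^2}$ every $m$ of them have a common solution.
\end{thm}

Let $G_T$ be the submatrix of $G$ with columns in $T$. The hereditary discrepancy is $\herdisc(G)=\max_T\min_{x\in\{\pm1\}^T}\|G_Tx\|_\infty$. Write $\kappa_c$ for the inverse function of $\alpha_c$.

\begin{thm}[Hereditary discrepancy]\label{t:her}
For every $\alpha>0$,
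\[
\frac{\herdisc(G)}{\sn}\longrightarrow\sup_{0<\beta\le1}\sqrt\beta\,\kappa_c(\alpha/\beta)\qquad\text{in probability}.
\]
\end{thm}

For square matrices this limit is about $0.744$, while the constant for the discrepancy is $\kappa_c(1)\approx0.674$.

\subsection{A deterministic criterion for resilience}

From now on $I_\kappa$ stands for either $[-\kappa,\kappa]$ or $[-\kappa,\infty)$, with the same choice for all values of $\kappa$.

\begin{defn}
For $K\ge1$, an $m\times n$ matrix $B$ is \emph{$K$-conditioned} if $\|B\|_\op\le K\sn$ and
\begin{equation}\label{eq:cond}
\|\lambda\|_2\le K\Big(\frac{\|B^\top\lambda\|_1}{n}+\frac{\|\lambda\|_1}{\sn}\Big)\qquad\text{for all }\lambda\in\R^m.
\end{equation}
\end{defn}

\begin{defn}
A set $S\subset\{\pm1\}^n$ is \emph{$(\zeta,\gamma)$-spread} if, for every $w\in[-1,1]^n$, at most $e^{-2\gamma n}|S|$ of its points satisfy $\ip xw>\zeta n$.
\end{defn}

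\begin{thm}\label{t:det}
Let $\alpha,\delta>0$, $K\ge1$ and $0<\kappa'<\kappa$. There is $\zeta>0$ such that for every $\gamma>0$ there is $\varepsilon>0$ with the following property for large $n$. Suppose that $B$ is $K$-conditioned, that $S\subset S(B,I_{\kappa'})$ is $(\zeta,\gamma)$-spread, and that $\|Bx/\sn\|_4^4\le Kn$ for all $x\in S$. Then every $A\in[-1,1]^{m\times n}$ with $\rho(A,B)<\varepsilon$ satisfies
\[
Z(A,I_\kappa)\ge e^{-\delta n}|S|.
\]
\end{thm}

Informally, a perturbation of small rank can only harm solutions that correlate with a short list of vectors, and a spread set has few such points. This also explains the difference between the models. A solution of the ABP with positive average margin correlates with the sum of the rows, so an adversary can remove it by centering the columns. The number $D_\kappa$ is the cost per constraint of requiring the average margin to be zero.

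\section{Proof Outline}

Theorem \ref{t:det} is proved by moving a solution twice. The first move goes to a nearby point of the solid cube that satisfies all the new constraints exactly. The subspace $V$ below will be the row space of the low rank part of the perturbation.

\begin{lem}\label{l:proj}
Let $\alpha,\kappa,\eta>0$ and $K\ge1$. There is $\zeta>0$ such that for every $\gamma>0$ there is $\varepsilon>0$ with the following property for large $n$. Let $H$ be $K$-conditioned, and let $V\subset\R^n$ be a subspace with $\dim V\le\varepsilon n$. Then there is $\mathcal W\subset[-1,1]^n$ with $|\mathcal W|\le e^{\gamma n}$ such that, whenever $x\in\{\pm1\}^n$ and $z\in I_\kappa^m$ satisfy
\[
\|Hx-\sn\,z\|_2\le\zeta n,\qquad \|z\|_4^4\le Kn,\qquad \max_{w\in\mathcal W}\ip xw\le\zeta n,
\]
there is $y\in[-1,1]^n\cap V^\perp$ with $Hy/\sn\in I_\kappa^m$ and $\|y-x\|_1\le\eta n$.
\end{lem}

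The second move returns to a vertex. It works for every bounded matrix, and its error is small because $y$ is already close to a vertex.

\begin{lem}\label{l:round}
Let $0<\eta<1/2$, let $n$ be large, and let $A\in[-1,1]^{m\times n}$. Suppose that $x\in\{\pm1\}^n$ and $y\in[-1,1]^n$ satisfy $\|y-x\|_1\le\eta n$. Then some $x'\in\{\pm1\}^n$ differs from $x$ in at most $\eta n$ coordinates and has
\[
\|A(x'-y)\|_\infty\le C_\alpha\sqrt{\eta\log(1/\eta)}\,\sn ,
\]
where $C_\alpha$ depends only on $\alpha$.
\end{lem}

We next check the hypotheses of Theorem \ref{t:det} for enough sign matrices.

\begin{lem}\label{l:cond}
For each $\alpha>0$ there are $K,c>0$ such that, for large $n$, the matrix $G$ is $K$-conditioned with probability at least $1-e^{-cn}$.
\end{lem}

Let $N_1,N_2$ be standard normal with correlation $q\in[-1,1]$. For $I=I_\kappa$ define
\begin{align*}
D(I)&=-\log\min_\theta\E\big[e^{-\theta N};N\in I\big],\\
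\Psi_I(q)&=2D(I)+\inf_{s\in\R}\log\E\big[e^{-s(N_1+N_2)};N_1,N_2\in I\big],\\
J(q)&=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q).
\end{align*}
Then $D(I)=-\log P_\kappa$ for the SBP and $D(I)=D_\kappa$ for the ABP. The second moment method requires
\begin{equation}\label{eq:H}
\Psi_I(q)\le \frac{D(I)}{\log2}\,J(q)\qquad\text{for all }q\in[-1,1].
\end{equation}

\begin{lem}\label{l:second}
Suppose that $I=I_\kappa$ satisfies \eqref{eq:H} and that $\alpha D(I)<\log2$. There is $K$ such that for every $\zeta>0$ there is $\gamma>0$ for which the following event has probability $e^{-o(n)}$. The matrix $G$ is $K$-conditioned, and some $(\zeta,\gamma)$-spread set $S\subset S(G,I)$ satisfies
\[
|S|\ge 2^ne^{-\alpha D(I)n-o(n)},\qquad \max_{x\in S}\|Gx/\sn\|_4^4\le Kn.
\]
\end{lem}

This small probability is sufficient. By concentration on $\{\pm1\}^{m\times n}$, all but an $e^{-cn^2}$ fraction of sign matrices are close to a matrix in this event. Theorem \ref{t:det} then transfers the solutions to them and to their neighbors. It remains to verify \eqref{eq:H}.

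\begin{lem}\label{l:special}
Inequality \eqref{eq:H} holds for $I=[-\kappa,\kappa]$ and every $\kappa>0$. It holds for $I=[-\kappa,\infty)$ whenever $\kappa$ is sufficiently small or sufficiently large.
\end{lem}

\section{Proofs of Main Results}

We use the following known results.
\begin{enumerate}
\item[(F1)] (Spencer \cite{Spe85}.) If $k\le M$ and $A\in[-1,1]^{M\times k}$, then some $\chi\in\{\pm1\}^k$ has $\|A\chi\|_\infty\le C\sqrt{k\log(2M/k)}$, with $C$ absolute.
\item[(F2)] (Bounded differences \cite{BLM13}.) Let $f$ be a function of $k$ independent variables that changes by at most $1$ when one variable changes. Then each tail of $f-\E f$ at $t>0$ has probability at most $e^{-2t^2/k}$.
\item[(F3)] (Cells of an arrangement.) Let $f_1,\dots,f_k$ be affine functions on a space of dimension at most $d\le k$. Then the vector $(\mathbf 1\{f_i\ge0\})_{i\le k}$ takes at most $(ek/d)^d$ values.
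\item[(F4)] (\cite{Ver18,Tro15}.) We have $\|G\|_\op=O(\sn)$ with probability at least $1-2e^{-n}$. An $m\times n$ matrix with independent centered entries, bounded by $2$ and of variance at most $\sigma^2$, has expected operator norm $O(\sigma\sqrt{n\log n}+\log n)$. The constants depend on $\alpha$.
\end{enumerate}
For a vector $\lambda$ and a set $T$ of indices, $\lambda_T$ is obtained by setting the coordinates outside $T$ to zero.

\subsection{Proof of Lemma \ref{l:proj}}

We first fix the constants that do not depend on $\gamma$. Put $K_1=K(5+2/\kappa)$. Choose $\omega\in(0,\alpha/2)$ with $K_1(2\omega K)^{1/4}\le\eta/4$, and put
\[
K_2=K_1+\frac1{\kappa\sqrt\omega},\qquad M=\max\Big\{2,\frac{4K^2K_2^2}{\eta}\Big\}.
\]
Choose $\zeta\le\min\{\eta/(4K_2),\eta/(8M)\}$ with $1/\zeta$ a positive integer. The constant $\varepsilon<\min\{\alpha,1\}/2$ will be chosen in Step 2.

\medskip\noindent{\bf Step 1: duality.} Let $\mathcal C=\R^m$ for the SBP and $\mathcal C=(-\infty,0]^m$ for the ABP. The quantity
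\[
\sup_{\lambda\in\mathcal C,\ u\in H^\top\lambda+V}\big[\ip uy-\kappa\sn\|\lambda\|_1\big]
\]
is zero if $y\in V^\perp$ and $Hy/\sn\in I_\kappa^m$, and it is infinite otherwise. The point $y=0$ satisfies these constraints. For $y\in[-1,1]^n$ we have $\|y-x\|_1=n-\ip xy$. By the minimax theorem, the least value of $\|y-x\|_1$ over the feasible points of the cube is therefore
\[
\sup_{\lambda\in\mathcal C,\ u\in H^\top\lambda+V}\big[n-\|x-u\|_1-\kappa\sn\|\lambda\|_1\big].
\]
If the conclusion of the lemma fails for $x$, then some such pair $(\lambda,u)$ has
\begin{equation}\label{eq:witness}
n-\|x-u\|_1>\kappa\sn\|\lambda\|_1+\eta n.
\end{equation}
This pair belongs to the set
\[
\mathcal U=\big\{(\lambda,u):\ \lambda\in\mathcal C,\ \ u\in H^\top\lambda+V,\ \ \|\lambda\|_1\le\sn/\kappa,\ \ \|u\|_1\le2n\big\},
\]
which does not depend on $x$.

\medskip\noindent{\bf Step 2: construction of $\mathcal W$.} For $(\lambda,u)\in\mathcal U$, let $F$ index the $\lceil\varepsilon n\rceil$ coordinates of $\lambda$ that are largest in absolute value, and let $\lambda^\circ=\lambda_{F^c}$. Each coordinate of $\lambda^\circ$ has size at most $\|\lambda\|_1/|F|$. Hence
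\begin{equation}\label{eq:tail}
\|\lambda^\circ\|_2\le\frac{\|\lambda\|_1}{\sqrt{|F|}}\le\frac1{\kappa\sqrt\varepsilon}.
\end{equation}
Let $V_F$ be spanned by $V$ and the rows of $H$ indexed by $F$, so that $\dim V_F\le3\varepsilon n$. The vector $v=u-H^\top\lambda^\circ$ lies in $V_F$, and $\|v\|_1\le rn$ with $r=2+K/(\kappa\sqrt\varepsilon)$.

By the volume bound for nets, the $\ell_1$ ball of radius $rn$ in $V_F$ can be partitioned into at most $(1+4r)^{3\varepsilon n}$ cells of $\ell_1$ diameter at most $n$. Fix such a partition for each $F$. The \emph{type} of $(\lambda,u)$ consists of $F$ and the cell containing $v$. There are at most
\[
\binom m{\lceil\varepsilon n\rceil}(1+4r)^{3\varepsilon n}
\]
types. For each type that occurs, fix a representative pair and call its truncated vector $\lambda^*$. Let $T$ index the $\lceil\omega n\rceil$ coordinates of $\lambda^*$ that are largest in absolute value, and set
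\[
V'=V_F+\operatorname{span}(H^\top\lambda^*_T).
\]
This subspace depends only on the type, and $\dim V'\le4\varepsilon n$.

Let $\clip$ denote coordinatewise truncation to $[-1,1]$. For each type and each $v'\in V'$, round the coordinates of $\clip(v'/M)$ down to multiples of $\zeta$. Let $\mathcal W$ be the set of all vectors obtained. Such a vector is determined by $2n/\zeta$ affine inequalities in $v'$. By (F3), each type contributes at most $(e/(2\zeta\varepsilon))^{4\varepsilon n}$ vectors. Thus $\log|\mathcal W|=O(\varepsilon\log(1/\varepsilon))\,n$, and we choose $\varepsilon$ so that $|\mathcal W|\le e^{\gamma n}$.

\medskip\noindent{\bf Step 3: decomposition of a dual pair.} Compare $(\lambda,u)\in\mathcal U$ with the representative of its type. In $\ell_1$, the two vectors $u$ differ by at most $4n$, and the two vectors $v$ differ by at most $n$. Therefore $\|H^\top(\lambda^\circ-\lambda^*)\|_1\le5n$. Since also $\|\lambda^\circ-\lambda^*\|_1\le2\sn/\kappa$, inequality \eqref{eq:cond} gives
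\[
\|\lambda^\circ-\lambda^*\|_2\le K_1 .
\]
It is essential that this bound does not depend on $\varepsilon$. Set $\xi=\lambda^\circ-\lambda^*_T$. As in \eqref{eq:tail}, we have $\|\lambda^*_{T^c}\|_2\le1/(\kappa\sqrt\omega)$. Consequently
\begin{equation}\label{eq:xi}
\|\xi\|_2\le K_2,\qquad \|\xi_T\|_2\le K_1,\qquad \xi_{T^c}=\lambda^\circ_{T^c},\qquad u=H^\top\xi+v'\ \text{ with }v'\in V'.
\end{equation}

\medskip\noindent{\bf Step 4: conclusion.} Let $x,z$ satisfy the hypotheses, and suppose that $(\lambda,u)$ satisfies \eqref{eq:witness}. Since $\lambda\in\mathcal C$ and $z_j\in I_\kappa$, we have $\lambda_jz_j\le\kappa|\lambda_j|$ for every $j$. Also
\[
\|z_T\|_2\le|T|^{1/4}\|z\|_4\le(2\omega K)^{1/4}\sn.
\]
By \eqref{eq:xi},
\begin{equation}\label{eq:lin}
\ip\xi{Hx}\le\kappa\sn\|\lambda\|_1+K_1(2\omega K)^{1/4}n+K_2\zeta n\le\kappa\sn\|\lambda\|_1+\frac{\eta n}2 .
\end{equation}

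For all real $a,b$,
\[
1-|1-a-b|\le\min\{a+b,1\}\le a+\frac{a^2}M+M\clip(b/M).
\]
Indeed, if $b\le M$, then $b\le M\clip(b/M)$. If $b>M$, the right side is at least $3M/4\ge1$. Apply this with $a=x_i(H^\top\xi)_i$ and $b=x_iv'_i$, and sum over $i$. As $\clip$ is odd, we get
\[
n-\|x-u\|_1\le\ip\xi{Hx}+\frac{K^2K_2^2\,n}M+M\ip x{\clip(v'/M)} .
\]
The middle term is at most $\eta n/4$. The vector $\clip(v'/M)$ is within $\zeta$ in each coordinate of a member of $\mathcal W$, so the last term is at most $2M\zeta n\le\eta n/4$. Together with \eqref{eq:lin}, this contradicts \eqref{eq:witness}. \qed

\subsection{Proof of Lemma \ref{l:round}}

We use the binary digit rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV86}, keeping track of the total mass. After multiplying column $i$ by $x_i$, we may assume that $x=\mathbf 1$. Write $y=\mathbf 1-2\pi$, where $\pi\in[0,1]^n$ and $\sum_i\pi_i\le\eta n$. Round $\pi$ down to multiples of $2^{-r_0}$, where $2^{r_0}\ge n$. This changes each coordinate of $A\pi$ by at most $1$. Add zero rows so that $A$ has $M=m+2n$ rows.

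For $r=r_0,r_0-1,\dots,1$ in turn, let $O_r$ be the set of coordinates at which the current $\pi$ is an odd multiple of $2^{-r}$. Apply (F1) to these columns. Replacing $\chi$ by $-\chi$ if necessary, we may assume that $\sum_i\chi_i\le0$. Add $2^{-r}\chi$ to $\pi$ on $O_r$. The new vector lies in $[0,1]^n$, its coordinates are multiples of $2^{1-r}$, and its sum has not increased.

At each step we therefore have $|O_r|\le\min\{n,2^r\eta n\}$. The function $k\log(2M/k)$ is increasing on $(0,n]$. So the total change of $A\pi$ in $\ell_\infty$ is at most
\[
1+C\sum_{r\ge1}2^{-r}\sqrt{2^r\eta n\log\frac{2M}{\eta n}}=O\Big(\sqrt{\eta\log(1/\eta)}\,\sn\Big).
\]
The final vector $\pi$ lies in $\{0,1\}^n$ and has at most $\eta n$ ones. Take $x'=\mathbf 1-2\pi$. \qed

\subsection{Proof of Theorem \ref{t:det}}

Choose $\eta$ so small that $C_\alpha\sqrt{\eta\log(1/\eta)}\le\kappa-\kappa'$ and a Hamming ball of radius $\eta n$ has at most $e^{\delta n/2}$ points. Take $\zeta$, and then $\varepsilon$, from Lemma \ref{l:proj} with parameters $\alpha,\kappa',\eta,2K$. Decrease $\varepsilon$ so that $\varepsilon\le\min\{\zeta,1/(2K)\}$.

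Write $A=B+R+L$ as in the definition of $\rho$. Let $H=B+R$, and let $V$ be the row space of $L$. Since $\|R^\top\lambda\|_1\le\varepsilon n\|\lambda\|_2$, the matrix $H$ is $2K$-conditioned. For $x\in S$ and $z=Bx/\sn$, we have
\[
\|Hx-\sn\,z\|_2=\|Rx\|_2\le\zeta n.
\]
Because $S$ is spread, all but an $e^{-\gamma n}$ fraction of its points satisfy $\max_{w\in\mathcal W}\ip xw\le\zeta n$.

For each such $x$, take $y$ from Lemma \ref{l:proj}. Then $Ly=0$, so $Ay/\sn=Hy/\sn\in I_{\kappa'}^m$. Lemma \ref{l:round} now gives $x'\in S(A,I_\kappa)$ within Hamming distance $\eta n$ of $x$. Each $x'$ comes from at most $e^{\delta n/2}$ points $x$. Hence $Z(A,I_\kappa)\ge\frac12e^{-\delta n/2}|S|\ge e^{-\delta n}|S|$. \qed

\subsection{Proof of Lemma \ref{l:cond}}

The operator norm bound is (F4). For \eqref{eq:cond} we use Mendelson's small ball argument \cite{Men15}. Let $g_1,\dots,g_n$ be the columns of $G$. For a small constant $b>0$, set
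\[
\mathcal T=\{\lambda:\|\lambda\|_2=1,\ \|\lambda\|_1\le b\sn\},\qquad f(\lambda)=\sum_{i=1}^n\min\{|\ip{g_i}\lambda|,1\}.
\]
For a unit vector $\lambda$ we have $\E\ip{g_i}\lambda^4\le3$. The Paley--Zygmund inequality gives $\bP(|\ip{g_i}\lambda|\ge1/2)\ge3/16$, and so $\E f(\lambda)\ge3n/32$.

Let $W=\sup_{\mathcal T}(\E f-f)$. Symmetrization and contraction \cite{BLM13} give $\E W\le2\,\E\sup_{\mathcal T}\ip\lambda Y$, where each coordinate of $Y$ is a sum of $n$ independent signs. We use $|Y_j|\le r+Y_j^2/r$ with $r=\sqrt{n/b}$, together with $\E Y_j^4\le3n^2$. This yields
\[
\E\sup_{\mathcal T}\ip\lambda Y\le rb\sn+\frac{\sqrt{3m}\,n}{r}\le(1+\sqrt{3\alpha})\sqrt b\,n.
\]
Choose $b$ so that $\E W\le n/32$. By (F2), applied to the columns, $W\le n/16$ with probability at least $1-e^{-n/512}$. On this event $\|G^\top\lambda\|_1\ge f(\lambda)\ge n/32$ for all $\lambda\in\mathcal T$. Every other unit vector has $\|\lambda\|_1>b\sn$. Thus \eqref{eq:cond} holds for $K\ge\max\{32,1/b\}$. \qed

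\subsection{Proof of Lemma \ref{l:second}}

Write $D=D(I)$ and $\bar Z=2^ne^{-\alpha Dn}$. Let $Y_n$ be a sum of $n$ independent signs divided by $\sn$. These variables are uniformly subgaussian, which justifies the exponential weights in the limits below.

The convex functions $M_n(\theta)=\E[e^{-\theta Y_n};Y_n\in I]$ converge pointwise to $\E[e^{-\theta N};N\in I]$. The limit is strictly convex and tends to infinity as $|\theta|\to\infty$. For large $n$, therefore, $M_n$ has a minimizer $\theta_n$, the sequence $\theta_n$ converges, and $M_n(\theta_n)\to e^{-D}$. Let $\nu_n$ be the law of $Y_n$ reweighted by $e^{-\theta_nt}\mathbf 1\{t\in I\}/M_n(\theta_n)$. It has mean zero, and its fourth moment is at most a constant $C$.

With $z=Gx/\sn$, define
\[
S=\Big\{x\in S(G,I):\ \Big|\sum_jz_j\Big|\le m^{2/3},\ \ \|z\|_4^4\le4Cm\Big\}.
\]
Under $\nu_n^{\otimes m}$, the two extra conditions hold with probability at least $1/2$, by the inequalities of Chebyshev and Markov. Hence
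\[
\E|S|\ge\tfrac12\,2^nM_n(\theta_n)^me^{-|\theta_n|m^{2/3}}=\bar Ze^{o(n)}.
\]

Let $X(q)$ count the pairs $(x,x')\in S^2$ with $\ip x{x'}=qn$. The cube contains at most $4^ne^{-nJ(q)}$ pairs with this overlap. For each of them and each $s\in\R$,
\[
\bP(x,x'\in S)\le e^{2|s|m^{2/3}}\Big(\E\big[e^{-s(z_1+z_1')};z_1,z_1'\in I\big]\Big)^m .
\]
If the overlaps $q_n$ tend to $q$, then $(z_1,z_1')$ tends in law to $(N_1,N_2)$. The boundary of $I^2$ is a null set for the limit, also when $q=\pm1$. Taking the limit for fixed $s$, and then the infimum over $s$, we obtain
\[
\limsup_n\frac1n\log\frac{\E X(q_n)}{\bar Z^2}\le\alpha\Psi_I(q)-J(q)\le-c_0J(q)\le-\frac{c_0q^2}2.
\]
Here $c_0=1-\alpha D/\log2>0$, and we used \eqref{eq:H}. The same argument applies along subsequences. By compactness, $\E X(q)\le\bar Z^2e^{-c_0q^2n/2+o(n)}$ uniformly in $q$.

In particular $\E|S|^2\le\bar Z^2e^{o(n)}$. The Paley--Zygmund inequality shows that $|S|\ge\frac12\E|S|$ with probability $e^{-o(n)}$. Put $\gamma=c_0\zeta^4/48$. By Markov's inequality,
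\begin{equation}\label{eq:pairs}
\sum_{q\ge\zeta^2/2}X(q)\le\bar Z^2e^{-5\gamma n}
\end{equation}
except with probability $e^{-\gamma n+o(n)}$. So with probability $e^{-o(n)}$, the lower bound on $|S|$, inequality \eqref{eq:pairs} and the conclusion of Lemma \ref{l:cond} hold together.

It remains to show that $S$ is then spread. Let $w\in[-1,1]^n$, and suppose that $S_w=\{x\in S:\ip xw>\zeta n\}$ is nonempty. By the Cauchy--Schwarz inequality, its barycenter has squared norm at least $\zeta^2n$. The average overlap on $S_w^2$ is thus at least $\zeta^2$, and at least a $\zeta^2/2$ fraction of these pairs have overlap at least $\zeta^2/2$. By \eqref{eq:pairs},
\[
|S_w|^2\le2\zeta^{-2}\bar Z^2e^{-5\gamma n}\le e^{-4\gamma n}|S|^2
\]
for large $n$. \qed

\subsection{Proof of Theorem \ref{t:sym} and Theorem \ref{t:asym}(b)}

Choose $\kappa_0,\kappa_1$ according to Lemma \ref{l:special}. The function $s(\kappa)=\log2-\alpha D(I_\kappa)$ is continuous, and it is positive at the given $\kappa$. Take $\kappa'<\kappa$ such that $I_{\kappa'}$ satisfies \eqref{eq:H} and $s(\kappa')>\max\{0,s(\kappa)-\delta/4\}$.

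Lemma \ref{l:second}, applied to $I_{\kappa'}$, provides $K$. Theorem \ref{t:det}, applied with $\delta/4$, provides $\zeta$. The lemma then provides $\gamma$, and the theorem provides a radius that we call $3\varepsilon$. Let $\mathcal G$ be the set of sign matrices in the event of Lemma \ref{l:second}. For large $n$ we have $\bP(G\in\mathcal G)\ge e^{-n}$. Moreover,
\begin{equation}\label{eq:final}
Z(A,I_\kappa)\ge\exp\big(n(s(\kappa)-3\delta/4)\big)
\end{equation}
whenever $A\in[-1,1]^{m\times n}$ and $\rho(A,B)<3\varepsilon$ for some $B\in\mathcal G$.

Let $f(G)$ be the Hamming distance from $G$ to $\mathcal G$. Applying (F2) to the $mn$ entries gives
\[
e^{-n}\le\bP(f=0)\le\exp\big(-2(\E f)^2/(mn)\big).
\]
Hence $\E f=O(n^{3/2})$. A second application gives $\bP(f>\varepsilon^3n^2/4)\le e^{-cn^2}$ for some $c>0$.

Outside this event, \eqref{eq:rho} provides $B\in\mathcal G$ with $\rho(G,B)\le\varepsilon$. Then \eqref{eq:final} holds for every $A\in[-1,1]^{m\times n}$ with $\rho(A,G)\le\varepsilon$. This proves Theorem \ref{t:asym}(b). It also proves Theorem \ref{t:sym}, since $\E Z(G)=e^{ns(\kappa)+o(n)}$ in the symmetric case. \qed

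\subsection{Proof of Theorem \ref{t:asym}(a)}

Let $I=[-\kappa,\infty)$, and let $\mu=G^\top\mathbf 1/m$ be the vector of column means. With probability tending to one, $\|G\|_\op=O(\sn)$ and $\|\mu\|_\infty\le n^{-1/3}$. The first bound gives $\|\mu\|_2\le C$ for a constant $C$. Fix such a matrix $G$.

Independently flip each entry that has $G_{ji}\mu_i>0$, with probability $|\mu_i|$. The expected number of flips is at most $m\|\mu\|_1=O(n^{3/2})$. The resulting matrix $A$ has
\[
\E A_{ji}=G_{ji}-\mu_i-G_{ji}|\mu_i|,\qquad \operatorname{Var}A_{ji}\le4n^{-1/3}.
\]
The matrix $(G_{ji}|\mu_i|)$ has operator norm $O(n^{1/6})$. By (F4) and Markov's inequality, some outcome has $O(n^{3/2})$ flips and satisfies
\[
A=G-\mathbf 1\mu^\top+R,\qquad \|R\|_\op=O(n^{0.4}).
\]

Let $x\in S(A,I)$, let $z=Gx/\sn$, and let $\bar z$ be the average of the $z_j$. Then $\bar z=\ip\mu x/\sn$, so $|\bar z|\le C$. Since $Ax/\sn=z-\bar z\mathbf 1+Rx/\sn$, we have
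\[
\sum_j\dist(z_j-\bar z,I)=O(n^{0.9}).
\]
Let $\theta$ attain the minimum that defines $D_\kappa$, and put $g(t)=\theta t+M\dist(t,I)$. By dominated convergence we can fix $M$ so that $\E e^{-g(N)}\le e^{-D_\kappa+\delta/(2\alpha)}$. If $b$ is the multiple of $1/n$ nearest to $\bar z$, then for large $n$
\begin{equation}\label{eq:centered}
\sum_j\big[g(z_j-b)-b(z_j-b)\big]\le n^{0.95}.
\end{equation}

Let $Z'(G)$ count the points $x$ that satisfy \eqref{eq:centered} for some multiple $b$ of $1/n$ with $|b|\le C+1$. We have shown that $\tilde Z(A)\le Z'(G)$. Now average over all $G$. The exponential Markov inequality gives
\[
\E Z'(G)\le2^ne^{o(n)}\max_{|b|\le C+1}\Big(\E e^{-g(Y_n-b)+b(Y_n-b)}\Big)^m .
\]
Uniformly for $|b|\le C+1$, the inner expectation converges to
\[
\int\varphi(t+b)\,e^{-g(t)+bt}\,dt=e^{-b^2/2}\,\E e^{-g(N)}.
\]
Thus $\E Z'(G)\le\exp\big(n(\log2-\alpha D_\kappa+\delta/2)+o(n)\big)$. Markov's inequality completes the proof. \qed

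\subsection{Proofs of Theorems \ref{t:fail}--\ref{t:her}}

\begin{proof}[Proof of Theorem \ref{t:fail}]
The upper bound is Theorem \ref{t:sym} with $A=G$. For the lower bound it suffices to exhibit one unsatisfiable sign matrix, since it has probability $2^{-mn}$.

Paley's construction gives a Hadamard matrix of order $p+1$ for each prime $p\equiv3\pmod 4$. So for large $n$ there is a Hadamard matrix $H$ of some order $r$ with $\kappa^2n+1<r\le\min\{m,n\}$. Repeat its last column, and then its last row, to obtain an $m\times n$ matrix $A$. For any $x\in\{\pm1\}^n$, the first $r$ coordinates of $Ax$ equal $Hv$ for a vector $v$ with $v_1,\dots,v_{r-1}\in\{\pm1\}$. Hence
\[
\|Ax\|_\infty\ge\frac{\|Hv\|_2}{\sqrt r}=\|v\|_2\ge\sqrt{r-1}>\kappa\sn. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:entropy}]
Let $\mathcal B$ be the set of sign matrices with fewer than $e^{-\delta n}\E Z(G)$ solutions. The law of $A$ has relative entropy at most $\Delta$ with respect to that of $G$. By the data processing inequality,
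\[
\Delta\ge\bP(A\in\mathcal B)\log\frac1{\bP(G\in\mathcal B)}-\log2.
\]
Theorem \ref{t:sym} gives $\bP(G\in\mathcal B)\le e^{-cn^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pool}]
Let $c_1$ be the constant in Theorem \ref{t:fail}, and put $c=c_1/(1+\alpha)$. There are at most $e^{c\alpha n^2}$ choices of $m$ patterns. Take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:her}]
The lower bound follows from the first moment, applied to the first $\lfloor\beta n\rfloor$ columns for each fixed $\beta$.

For the upper bound, fix $\delta>0$. By (F1) there is $\beta_0>0$ such that every $G_T$ with $|T|\le\beta_0n$ has discrepancy at most $\delta\sn$. Cover $[\beta_0,1]$ by finitely many intervals $[\beta,(1+\delta)\beta]$ with $\beta\le1$. If $|T|/n$ lies in one of them, then $G_T$ has at most $(\alpha/\beta)|T|$ rows. By Theorem \ref{t:fail}, its discrepancy is at most
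\[
\big(\kappa_c(\alpha/\beta)+\delta\big)\sqrt{(1+\delta)\beta n}
\]
except with probability $e^{-\Omega(n^2)}$. Take a union bound over the $2^n$ sets $T$, and then let $\delta\to0$.
\end{proof}

\subsection{Properties of the special function}\label{ss:special}

We now prove Lemma \ref{l:special}.

\medskip\noindent{\bf The symmetric interval.} In our notation, \cite[Lemma 3.4]{ALS21} states that
\[
\alpha\log\frac{\bP(|N_1|\le\kappa,\ |N_2|\le\kappa)}{P_\kappa^2}<J(q)
\]
for all $\kappa>0$, all $0<\alpha<\alpha_c(\kappa)$ and all nonzero $q\in[-1,1]$. Take $s=0$ in the definition of $\Psi_I$, and let $\alpha$ increase to $\alpha_c(\kappa)$. This gives \eqref{eq:H}, the case $q=0$ being immediate.

\medskip\noindent{\bf The half-line.} Write $D=D_\kappa$ and $\Psi=\Psi_I$. The hazard rate $h=\varphi/\bPhi$ satisfies $h'(t)=h(t)(h(t)-t)\in(0,1)$. If $\theta$ attains the minimum that defines $D$ and $a=\theta-\kappa$, then
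\[
\theta=h(a),\qquad \kappa=h(a)-a,\qquad D=-\frac{\theta^2}2-\log\bPhi(a).
\]
Thus $\kappa\to\infty$ corresponds to $a\to-\infty$, and $\kappa\to0$ corresponds to $a\to+\infty$.

For $f\in L^2$ of the Gaussian measure, $\E f(N_1)f(N_2)=\sum_kc_k^2q^k$, where the $c_k$ are the Hermite coefficients of $f$. It follows that $\Psi(q)\le\Psi(|q|)$, so we may assume $q\ge0$. The binary entropy of $p$, in bits, is at most $2\sqrt{p(1-p)}$. Hence it suffices to prove
\begin{equation}\label{eq:goal}
\Psi(q)\le D\big(1-\sqrt{1-q^2}\big),\qquad 0\le q\le1.
\end{equation}

For $q\le4/5$ we take $s=\theta$. Let $f(t)=e^{D-\theta t}\mathbf 1\{t\ge-\kappa\}$ and $\Lambda(q)=\E f(N_1)f(N_2)$. The choice of $\theta$ gives $c_0=1$ and $c_1=0$. Therefore
\[
\Psi(q)\le\Lambda(q)-1\le\tfrac{25}{16}\,q^2\big(\Lambda(4/5)-1\big).
\]
Since $1-\sqrt{1-q^2}\ge q^2/2$, inequality \eqref{eq:goal} holds on this range in either limit once we show
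\begin{equation}\label{eq:need1}
\Lambda(4/5)-1=o(D).
\end{equation}

For $q\ge4/5$ we take $s=\theta/(1+q)$ and put $\tau=\sqrt{(1-q)/(1+q)}\le1/3$. A Gaussian shift gives
\[
\E\big[e^{-s(N_1+N_2)};N_1,N_2\in I\big]=e^{\theta^2/(1+q)}\,\bP(N_1,N_2\ge a).
\]
The minimum of $N_1$ and $N_2$ has density $2\varphi(t)\bPhi(\tau t)$. Consequently
\begin{equation}\label{eq:loss}
D-\Psi(q)\ge-\log\Big(\frac{2}{\bPhi(a)}\int_a^\infty\varphi(t)\bPhi(\tau t)\,dt\Big)-\frac{\theta^2\tau^2}2 .
\end{equation}
We will bound the right side below by a function $\ell(\tau)$ such that
\begin{equation}\label{eq:need2}
\ell\text{ is concave on }[0,1/3],\qquad \ell(0)=0,\qquad \ell(1/3)=(1+o(1))D.
\end{equation}
Then eventually $\ell(\tau)\ge3\tau\,\ell(1/3)\ge2\tau D\ge D\sqrt{1-q^2}$, which is \eqref{eq:goal}. It remains to verify \eqref{eq:need1} and \eqref{eq:need2} in the two limits.

\medskip\noindent{\bf Large $\kappa$.} Let $a\to-\infty$ and $p=\bPhi(|a|)$. Then $\theta=O(|a|p)$ and $D=(1+o(1))p$. Since $\kappa>|a|$,
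\[
\|f-1\|_{9/5}\le\|e^{D-\theta N}-1\|_{9/5}+p^{5/9}=O(p^{5/9}),
\]
with norms taken under the Gaussian measure. Gaussian hypercontractivity states that $\E g(N_1)g(N_2)\le\|g\|_{1+q}^2$. With $g=f-1$ it gives $\Lambda(4/5)-1=O(p^{10/9})$, which proves \eqref{eq:need1}.

The function $\varphi(t)(1-2\bPhi(\tau t))$ is odd in $t$. Using $-\log x\ge1-x$ and $\bPhi(a)\le1$ in \eqref{eq:loss}, we may take
\[
\ell(\tau)=\int_{|a|}^\infty\varphi(t)\big(1-2\bPhi(\tau t)\big)\,dt-\frac{\theta^2\tau^2}2 .
\]
The integrand is concave in $\tau\ge0$, and $\ell(1/3)=(1-o(1))p$. This proves \eqref{eq:need2}.

\medskip\noindent{\bf Small $\kappa$.} Let $a\to+\infty$. Then $\kappa\sim1/a$ and $0\le\theta^2-a^2\le2\theta\kappa=2h'(a)\le2$. Hence
\[
e^D=\sqrt{2\pi}\,\theta\,e^{-(\theta^2-a^2)/2},\qquad D=\log a+O(1)=\log(1/\kappa)+O(1).
\]
It follows that $\int_\R f(t)\,dt=e^{D+\theta\kappa}/\theta=O(1)$. The joint density of $(N_1,N_2)$ at $q=4/5$ is bounded, so $\Lambda(4/5)=O(1)$. This proves \eqref{eq:need1}.

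Bounding $\bPhi(\tau t)$ by $\bPhi(\tau a)$ in \eqref{eq:loss}, we may take
\[
\ell(\tau)=-\log\big(2\bPhi(\tau a)\big)-\frac{\theta^2\tau^2}2 .
\]
Then $\ell''(\tau)=a^2h'(\tau a)-\theta^2<0$, and
\[
\ell(1/3)=\log a+\frac{a^2-\theta^2}{18}+O(1)=D+O(1).
\]
This proves \eqref{eq:need2} and completes the proof of Lemma \ref{l:special}. \qed

\begin{thebibliography}{DGHL26}

\bibitem[ALS21]{ALS21} E. Abbe, S. Li and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS 2021. arXiv:2102.13069.

\bibitem[Alt23]{Alt23} D. J. Altschuler. Critical window of the symmetric perceptron. arXiv:2205.02319.

\bibitem[APZ19]{APZ19} B. Aubin, W. Perkins and L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52, 2019.

\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

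\bibitem[DGHL26]{DGHL26} H. Du, S. Gong, B. Huang and Z. Li. Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736.

\bibitem[DS19]{DS19} J. Ding and N. Sun. Capacity lower bound for the Ising perceptron. STOC 2019.

\bibitem[GL26]{GL26} S. Gong and S. Li. Strong freezing in binary perceptron models. arXiv:2610.06275.

\bibitem[HS23]{HS23} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

\bibitem[Hua24]{Hua24} B. Huang. Capacity threshold for the Ising perceptron. FOCS 2024.

\bibitem[KM89]{KM89} W. Krauth and M. M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique} 50, 1989.

\bibitem[KR98]{KR98} J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. \emph{J. Comput. System Sci.} 56, 1998.

\bibitem[LSV86]{LSV86} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.

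\bibitem[Men15]{Men15} S. Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.

\bibitem[NS23]{NS23} S. Nakajima and N. Sun. Sharp threshold sequence and universality for Ising perceptron models. SODA 2023.

\bibitem[PX21]{PX21} W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. STOC 2021.

\bibitem[Shm26]{Shm26} Y. Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.

\bibitem[Spe85]{Spe85} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.} 289, 1985.

\bibitem[SS23]{SS23} A. Sah and M. Sawhney. Distribution of the threshold for the symmetric perceptron. FOCS 2023. arXiv:2301.10701.

\bibitem[Sub18]{Sub18} E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

\bibitem[SV08]{SV08} B. Sudakov and V. H. Vu. Local resilience of graphs. \emph{Random Structures Algorithms} 33, 2008.

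\bibitem[Tal99]{Tal99} M. Talagrand. Intersecting random half cubes. \emph{Random Structures Algorithms} 15, 1999.

\bibitem[Tro15]{Tro15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
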